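# Sharp Limits for Modal Bandits with a Continuum of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a modal bandit, an arm is valued by the mode of its reward distribution. Pacchiano, Jiang and Jordan proposed this model for rewards that are corrupted or that depend on a hidden, changing context. We determine how far its guarantees can be improved when the arms fill the unit ball of $\mathbb R^d$. For scalar rewards that are $\alpha$-Hölder in the arm, finding a $\Delta$-optimal arm takes order $\Delta^{-5-2d/\alpha}$ pulls, more than previously stated. When the mode is linear in the arm, the hidden context switches at most $S$ times, and at most $\ell$ rewards are corrupted, the optimal number of pulls is

$$\min\{S+1,d\}\,(\sqrt d/\Delta)^{5}+\ell\,(\sqrt d/\Delta)^{3}$$

up to constants, with no logarithmic factors. In a fixed context, all $d$ coefficients can therefore be learned for the price of one, and adaptive sampling saves a factor $d$. Each switch then costs as much as starting over, although no mode moves, until the saving is gone. We also find the minimax regret and treat vector rewards.

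## 1 INTRODUCTION

Pacchiano et al. (2020) introduced modal bandits and gave two reasons to prefer the mode to the mean. It can withstand corrupted observations, and it can stay in place while a hidden context reshapes the reward distribution. They bounded the sample complexity and regret for finitely many arms, and stated a bound for a continuum of arms. This paper gives lower bounds for a continuum of arms, together with algorithms that attain them.

Under their Hölder assumption the cost is necessarily exponential in the dimension of the arms. We therefore concentrate on the simplest structure that avoids this, a mode that is linear in the arm. The rest of the reward density may depend on the arm in an arbitrary way.

The obvious method estimates each of the $d$ coefficients to accuracy $\Delta/\sqrt d$. For scalar rewards it takes $d(\sqrt d/\Delta)^5$ pulls. For means the analogous method is optimal, up to logarithms, whether or not the noise changes over time. For modes the answer turns out to depend on how often the noise changes.

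Rewards lie in $\mathcal X=[-1,1]^D$ and arms lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. A mode $m$ has score $r(m)=m_1$. The upper bounds hold for every 1-Lipschitz score.

**Assumption A1 (Quadratic peak).** The density $f$ on $\mathcal X$ has a mode $m\in\mathcal X$ with
$$\lambda|x-m|^2\le f(m)-f(x)\le\Lambda|x-m|^2\qquad\text{for all }x\in\mathcal X.$$

We fix $0<\lambda\le\beta/2$ and $\Lambda\ge3\beta/2$, where $\beta=2^{-D}/(16D)$. This restriction only ensures that the class contains our examples. The positive constants $c,C,C_0,\dots$ depend only on $D,\lambda,\Lambda$. We write $p=D+4$ and $\|W\|_q=(\mathbb E|W|^q)^{1/q}$.

**Definition 1.1 (Environment).** An environment fixes $\theta\in\mathbb B$ and points $m_a\in\mathcal X$ with $r(m_a)=\langle a,\theta\rangle$. A *context* is a measurable family $(f_a)_{a\in\mathbb B}$ of densities satisfying A1 with modes $m_a$. Round $t$ runs as follows.

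1. The environment secretly chooses a context, using past arms, past rewards and its own randomness.
2. The learner pulls an arm $a_t$, and a reward is drawn from $f_{a_t}$.
3. The environment sees the arm and the reward, and may replace the reward before the learner sees it.

An $(S,\ell)$-environment switches context at most $S$ times and replaces at most $\ell$ rewards.

**Definition 1.2 (Regret).** The simple regret of an arm $\hat a$ returned after $n$ rounds is $\mathcal E(n)=|\theta|-\langle\hat a,\theta\rangle$. The regret is $\mathcal R(n)=\sum_{t\le n}(|\theta|-\langle a_t,\theta\rangle)$.

Learners may randomize, and they know $n,S,\ell,\lambda,\Lambda$. Put $\bar S=\min\{S+1,d\}$ and
$$\Delta_n=\min\Big\{1,\ \sqrt d\,\Big(\frac{\bar S}{n}\Big)^{1/(D+4)}+\sqrt d\,\Big(\frac{\ell}{n}\Big)^{1/(D+2)}\Big\}.$$

**Theorem 1.3 (Minimax rates).** For all integers $n,d\ge1$ and $S,\ell\ge0$,
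$$c\Delta_n\le\inf\sup\mathbb E\,\mathcal E(n)\le C\Delta_n,\qquad cn\Delta_n\le\inf\sup\mathbb E\,\mathcal R(n)\le Cn\Delta_n.$$
The infima are over learners and the suprema are over $(S,\ell)$-environments.

For $D=1$, $\ell=0$ and small $\Delta$, the results of this paper give the following orders.

| Setting | Pulls for simple regret $\Delta$ | Regret (capped at $n$) |
|---|---|---|
| Fixed context, arms chosen in advance | $d^{7/2}\Delta^{-5}$ | not considered |
| Fixed context | $d^{5/2}\Delta^{-5}$ | $d^{1/2}n^{4/5}$ |
| $S<d$ switches | $(S+1)\,d^{5/2}\Delta^{-5}$ | $(S+1)^{1/5}d^{1/2}n^{4/5}$ |
| Unlimited switches | $d^{7/2}\Delta^{-5}$ | $d^{7/10}n^{4/5}$ |

## 2 CONTRIBUTIONS AND RELATED WORK

### 2.1 Mode Estimation

The rate $n^{-1/(D+4)}$ for one mode is classical (Tsybakov, 1990; Donoho and Liu, 1991; Dasgupta and Kpotufe, 2014). Arias-Castro et al. (2022) attain it with a histogram. Bhattacharjee and Auddy (2026) give nearly optimal rates under privacy. Regression with a linear conditional mode goes back to Lee (1989). Kemp and Santos Silva (2012) and Yao and Li (2014) analyze it under passive sampling in fixed dimension.

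Section 3 collects the single-arm facts that we need, and we claim no novelty for them. The estimator applies the exponential mechanism of McSherry and Talwar (2007) to a histogram. The hard densities are the usual local perturbations of a peak.

### 2.2 Modal Bandits

We know of no earlier sharp dimension dependence for modal bandits. Our contributions are as follows.

- Theorem 4.1 shows that the exponent for $\alpha$-Hölder arms and scalar rewards is $5+2d/\alpha$. The exponent $5+d/\alpha$ in the last appendix of Pacchiano et al. (2020) cannot hold uniformly over their class.
- Theorem 4.2 gives the lower bounds for linear modes. Its environment switches at random, at a rate matched to the information that the learner is gaining.
- Section 5 gives a matching algorithm. It uses a few accurate mode estimates to steer many crude ones to arms where their bias does no harm.
- Section 6 transfers both bounds to regret.

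### 2.3 Other approaches to noisy linear measurements

For means, the regret on the ball is of order $d\sqrt n$ (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010). Maiti et al. (2026) show that adaptivity improves best-arm identification on the ball by at most logarithmic factors, and they construct another action set with a polynomial gain. Lykouris et al. (2018) study corrupted bandits, and Lattimore et al. (2020) study linear bandits with a fixed bounded bias.

A mode estimate is a biased measurement whose price grows with its precision. Plaskota and Siedlecki (2023) study such measurements with worst-case errors. In their model adaptation does not help deterministic algorithms, and their upper bounds measure one coordinate at a time. In the ridge bandits of Rajaraman et al. (2024), as in our examples, information grows quickly with the correlation between the arm and the parameter. There the reward law depends on the arm only through this correlation.

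Our algorithm uses Gaussian smoothing (Nesterov and Spokoiny, 2017), the descent argument for nonconvex stochastic gradients (Ghadimi and Lan, 2013), and the median trick of Nemirovski and Yudin (1983). Its hierarchy of precisions resembles multilevel Monte Carlo (Giles, 2008; see also Paing and Jacot, 2026). Ordinary multilevel averaging would still need order $d$ measurements at the finest precision. We need only a constant number, because each level controls where the next one measures.

## 3 MODE ESTIMATION

### 3.1 Algorithm and analysis

> **Algorithm 1: Randomized histogram mode**
>
> Input: $k$ points.
> 1. Put $h=k^{-1/p}$ and divide $\mathcal X$ into cubes of side $b=2/\lceil2/h\rceil\in[2h/3,h]$.
> 2. Choose a cube $Q$ with probability proportional to $\exp(h^2N_Q)$, where $N_Q$ is its number of points.
> 3. Return the center $\hat m$ of $Q$.

**Lemma 3.1.** (a) Suppose that each point, given the past, has a density satisfying A1 with the same mode $m$. Then $\|\hat m-m\|_{16}\le C_0k^{-1/p}$, where $C_0\ge1$.

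(b) Replacing $l$ points changes the law of $\hat m$ by at most $2h^2l$ in total variation.

*Proof.* Let $Q_0$ contain $m$, and let the center of $Q$ be at distance $\varrho$ from $m$. Each conditional law $P$, with density $f$, satisfies $f(m)\le2^{-D}+4\Lambda D$ and
$$P(Q)\le b^D(f(m)-\lambda\varrho^2),\qquad P(Q_0)\ge b^D(f(m)-\Lambda Dh^2).$$
Use $e^x\le1+x+x^2$ for $|x|\le1$ and condition on one point at a time. This gives
$$\mathbb P(Q\text{ is chosen})\le\mathbb E\,e^{h^2(N_Q-N_{Q_0})}\le\exp\big(kb^Dh^4(C-\lambda\varrho^2/h^2)\big)\le Ce^{-c\varrho^2/h^2},$$
because $(2/3)^D\le kb^Dh^4\le1$. Summing over the lattice of centers proves (a).

Replacing $l$ points changes each count by at most $l$. Each selection probability is then multiplied by at least $e^{-2h^2l}$, which proves (b). ∎

Part (a) shows that a changing context costs nothing in the rate for a single arm.

### 3.2 Densities whose modes are hard to distinguish

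Let $\chi:\mathbb R^D\to[0,1]$ be smooth and radial, equal to 1 for $|y|\le1$ and to 0 for $|y|\ge2$. The Hessian of $\psi(y)=2y_1\chi(y/K)$ is $O(1/K)$. Fix $K\ge2$ so that its operator norm is at most 1, and put $\delta_0=1/(2K+1)$. For $|\mu|,|\delta|\le\delta_0$ and $x\in\mathcal X$, define
$$f_{\mu,\delta}(x)=A_\mu-\beta|x-\mu e_1|^2+\beta\delta^2\,\psi\Big(\frac{x-\mu e_1}{\delta}\Big).$$
The last term is zero when $\delta=0$, and $A_\mu$ makes $f_{\mu,0}$ integrate to one.

**Lemma 3.2.** The function $f_{\mu,\delta}$ is a smooth, strongly concave density satisfying A1 with mode $(\mu+\delta)e_1$. It is at least $2^{-D-1}$. Moreover,
$$\mathrm{TV}(f_{\mu,\delta},f_{\mu,0})\le C|\delta|^{p-2},\qquad \mathrm{KL}(f_{\mu,\delta}\|f_{\mu,0})+\mathrm{KL}(f_{\mu,0}\|f_{\mu,\delta})\le C|\delta|^p,$$
and $\sup_x|f_{0,\delta}(x)-f_{0,\delta'}(x)|\le C|\delta^2-\delta'^2|$ for $\delta,\delta'\ge0$.

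*Proof.* The last term is supported in $\mathcal X$ and is odd in $x_1-\mu$, so it integrates to zero. Its absolute value is at most $2\beta$, and $A_\mu\ge2^{-D}$. Hence $f_{\mu,\delta}\ge2^{-D}-4D\beta-2\beta\ge2^{-D-1}$.

The Hessian lies between $-3\beta I$ and $-\beta I$. The gradient vanishes at $(\mu+\delta)e_1$ because $\nabla\psi(e_1)=2e_1$. This gives A1.

The two densities differ by at most $C\delta^2$, on a set of volume at most $C|\delta|^D$. This bounds the total variation and both $\chi^2$ divergences, which dominate KL. The final claim follows from $|\partial_\delta f_{0,\delta}|\le C|\delta|$. ∎

## 4 LOWER BOUNDS FOR TOP ARM IDENTIFICATION

### 4.1 Hölder arms

In this subsection only, the modes need not be linear. There are no switches or corruptions, every $f_a$ satisfies A1, and for some $\alpha\in(0,1]$,
$$\sup_x|f_a(x)-f_{a'}(x)|\le|a-a'|^\alpha.\tag{1}$$

**Theorem 4.1 (Hölder arms).** There is $c_1>0$ such that the following holds for $\Delta\le c_1/2$. A learner that returns a $\Delta$-optimal arm with probability at least $3/4$ on every such family needs
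$$n\ge c\,\Delta^{-p}(c_1/\Delta)^{2d/\alpha}.$$

*Proof.* Put $\varrho=(\Delta/c_1)^{2/\alpha}\le1/4$. Draw $a^*$ uniformly from $\mathbb B$, and let
$$f_a=f_{0,\delta(a)},\qquad\delta(a)=2\Delta\big(1-|a-a^*|^\alpha/\varrho^\alpha\big)_+^{1/2}.$$
Then $|\delta(a)^2-\delta(a')^2|\le4c_1^2|a-a'|^\alpha$. Lemma 3.2 gives (1) for a small enough $c_1\le\delta_0$.

Every $\Delta$-optimal arm is within $\varrho$ of $a^*$. A fixed arm is this close with probability at most $\varrho^d$. Let $P_0$ be the law of the interaction when all arms have density $f_{0,0}$. Under $P_0$, the returned arm is within $\varrho$ of $a^*$ with probability at most $1/4$. The chain rule gives $\mathbb E_{a^*}\mathrm{KL}(P_0\|P_{a^*})\le Cn\varrho^d\Delta^p$. By the inequalities of Pinsker and Jensen, this must be at least $1/2$. ∎

**Remark.** For $D=1$, after rescaling rewards to $[0,1]$, these examples satisfy the infinite-armed assumptions of Pacchiano et al. (2020) with constants independent of $\Delta$.

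The exponent is sharp. A1 and (1) give $\lambda|m_a-m_{a'}|^2\le|a-a'|^\alpha$, so a net of $N=(C/\Delta)^{2d/\alpha}$ arms contains a $\Delta/2$-optimal arm. Medians of repeated runs of Algorithm 1 then find a $\Delta$-optimal arm with $CN\Delta^{-p}\log N$ pulls.

### 4.2 Linear modes

**Theorem 4.2 (Linear modes).** (a) For every learner there is an $(S,\ell)$-environment with $\mathbb E\,\mathcal E(n)\ge c\Delta_n$.

(b) If the arms pulled do not depend on the observed rewards, there is a $(0,0)$-environment with
$$\mathbb E\,\mathcal E(n)\ge c\min\{1,\sqrt d\,(d/n)^{1/p}\}.$$

The proof is in Appendix A. Its idea is as follows. Let the coordinates of $\theta$ have size $\epsilon$, and use the context $f_a=f_{0,\langle a,\theta\rangle}$. An uninformed pull yields information of order $\epsilon^p$. A pull with $\langle a,\theta\rangle=\zeta\epsilon$ yields $|\zeta|^p$ times as much, so learning accelerates once it starts.

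The environment prevents this by moving the part of $\theta$ under study from the second argument of $f_{\mu,\delta}$ to the first. This changes no mode. It reveals one direction of $\theta$, but makes pulls in that direction useless for learning the others. The environment makes such a switch with probability of order $|\zeta\epsilon|^p$ per round. An entropy inequality shows that it makes only $O(n\epsilon^p)$ switches on average, whatever the learner does.

**Remark.** Part (b) is attained by pulling each basis vector $\lfloor n/d\rfloor$ times and applying Algorithm 1.

## 5 A MATCHING ALGORITHM

Suppose that we know $w$ with $|\theta-w|\le\rho\le1$. We want to estimate $v=(\theta-w)/\rho$ to constant accuracy. Write $[x]_M$ for $x$ clipped to $[-M,M]$.

> **Algorithm 2: Queries and probes**
>
> Query$(z,\tau)$:
> 1. Put $L=\max\{|z|,\sqrt d\}$, and pull the arm $z/L$ exactly $\lceil(C_0L/(\rho\tau))^p\rceil$ times.
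> 2. Apply Algorithm 1 and return $(L\,r(\hat m)-\langle z,w\rangle)/\rho$.
>
> Probe$(z,\nu,\tau,M)$:
> 1. Draw $Z\sim N(0,I_d)$.
> 2. Put $R=\big(\text{Query}(z+\sqrt\nu Z,\tau)-\text{Query}(z,\tau)\big)/\sqrt\nu$.
> 3. Draw a sign $\sigma$ with mean $[R]_M/M$ and return $U=M\sigma Z$.

In a fixed, uncorrupted context, a query has mean $\langle z,v\rangle+\phi(z)$ for an unknown function with $|\phi|\le\tau$. A probe estimates $v$ plus the gradient of a smoothing of $\phi$. For large $\tau$, probes are cheap but this gradient can swamp $v$.

A bounded function cannot decrease for long, so gradient descent on it spends most of its time where its gradient is small. To run the descent we must subtract $v$ from each probe. A very noisy estimate of $v$ is enough, and a few probes at a finer tolerance supply one. Algorithm 3 repeats this over a sequence of tolerances.

Put $\eta=10^{-4}$ and
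$$\tau_j=\eta2^j,\qquad M_j=\eta^{-1}(9/4)^j,\qquad N_j=\kappa\eta^{-4}25^j,\qquad\gamma_j=\big(N_{j-1}(M_{j-1}^2+M_j^2)\big)^{-1/2}.$$
The *deep* version has $\kappa=1$, and $J$ is the least integer $J\ge0$ with $(20/9)^J\ge\sqrt d$. The *flat* version, used when $S\ge d$, has $\kappa=d$ and $J=0$.

> **Algorithm 3: Cascade**
>
> Input: $w$ and $\rho$. Set $z_j=0$ and $\nu_j=2$ for $0\le j\le J$.
>
> For $i=1,\dots,N_J$:
> 1. For each level $j$ such that $25^{J-j}$ divides $i$, in increasing order, set $U_j=\text{Probe}(z_j,\nu_j,\tau_j,M_j)$.
> 2. For each $j\ge1$ such that level $j-1$ was just probed, update
> $$z_j\leftarrow z_j+\gamma_j(U_{j-1}-U_j),\qquad\nu_j\leftarrow\nu_j-1/N_{j-1}.$$
>
> Return $w'=w+\rho\hat v$, where $\hat v$ is the average of the level-$J$ probes.

Each level makes 25 times as many probes as the previous one, and each probe is about $2^p\ge32$ times cheaper. The cost is thus dominated by level 0.

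**Theorem 5.1 (One run).** Suppose that $|\theta-w|\le\rho\le1$ and that at most $\ell_0(\rho)=\kappa d/(8\rho^2)$ rewards are replaced during the run. For the deep version, suppose also that the context is fixed. Then the output $w'$ and the number of pulls $T$ satisfy
$$\|w'-\theta\|_2\le\rho/24,\qquad\mathbb E\,T^{2/p}\le C\kappa^{2/p}d/\rho^2.$$

**Theorem 5.2 (Top arm identification).** For every real $n>0$ there is a learner that makes at most $n$ pulls and returns $\hat\theta$ with $\|\hat\theta-\theta\|_2\le C\Delta_n$ in every $(S,\ell)$-environment. An arm maximizing $\langle a,\hat\theta\rangle$ has expected simple regret at most $2C\Delta_n$.

Both proofs are in Appendix B.

**Remark.** For $S=\ell=0$, the root mean square error per coordinate is $O(n^{-1/(D+4)})$ for every $d$. This is the optimal rate for a single mode estimated from all $n$ samples.

## 6 REGRET ANALYSIS

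**Theorem 6.1 (Regret).** The minimax expected regret over $(S,\ell)$-environments lies between $cn\Delta_n$ and $Cn\Delta_n$.

*Proof.* An arm chosen uniformly from $a_1,\dots,a_n$ has expected simple regret $\mathbb E\mathcal R(n)/n$. Theorem 4.2 therefore gives the lower bound.

For the upper bound we may assume that $\Delta:=\Delta_n<1$. Put $k_0=\lceil\log_2(1/\Delta)\rceil$. In phases $k=k_0,k_0-1,\dots,1$, compute $\hat\theta_k$ by Theorem 5.2 with budget $n2^{-k}$. As soon as $|\hat\theta_k|\ge2^k\Delta$, commit to the arm $\hat\theta_k/|\hat\theta_k|$. If this never happens, spend the remaining rounds arbitrarily and call them phase 0.

Let $\varepsilon_k=|\hat\theta_k-\theta|$, with $\varepsilon_k=0$ if phase $k$ is not run. Since $D+2\ge3$, we have $\|\varepsilon_k\|_2\le C2^{k/3}\Delta$.

After a commitment in phase $k$, the regret per round is
$$|\theta|-\frac{\langle\theta,\hat\theta_k\rangle}{|\hat\theta_k|}\le\frac{\varepsilon_k^2}{2|\hat\theta_k|}\le\frac{\varepsilon_k^2}{2^{k+1}\Delta}.$$
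Summing over $k$ bounds the expected regret after commitment by $Cn\Delta\sum_k2^{-k/3}$.

Let $k^*$ be the last phase run. All phases together have regret at most $4n2^{-k^*}|\theta|$. If $k^*=k_0$, this is at most $4n\Delta$. Otherwise phase $k^*+1$ did not commit, so $|\theta|\le2^{k^*+1}\Delta+\varepsilon_{k^*+1}$. The regret of the phases is then at most $8n\Delta+8n\sum_k2^{-k}\varepsilon_k$, whose expectation is at most $Cn\Delta$. ∎

Theorems 4.2, 5.2 and 6.1 together prove Theorem 1.3.

## 7 CONCLUSION

We have determined the minimax rates of linear modal bandits on the ball, up to constants, in the horizon, the dimension, the number of switches and the number of corruptions. A context that leaves every mode in place can still raise the sample complexity by a factor $d$.

The constants in Algorithm 3 are very large, and we have not tried to make it practical. Our lower bound uses switches that react to the learner, and the cost of switches fixed in advance remains open. So do the rates for other action sets and for unknown $S$ and $\ell$.

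## References

- E. Arias-Castro, W. Qiao and L. Zheng (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Statist.* 16.
- A. Bhattacharjee and A. Auddy (2026). Differentially private nonparametric modal learning with applications to regression and clustering. arXiv:2607.29675.
- M. Chen, C. Gao and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.
- V. Dani, T. Hayes and S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- S. Dasgupta and S. Kpotufe (2014). Optimal rates for k-NN density and mode estimation. *NeurIPS*.
- D. Donoho and R. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- S. Ghadimi and G. Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23.
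- M. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- G. Kemp and J. Santos Silva (2012). Regression towards the mode. *J. Econometrics* 170.
- T. Lattimore, C. Szepesvári and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- M.-J. Lee (1989). Mode regression. *J. Econometrics* 42.
- T. Lykouris, V. Mirrokni and R. Paes Leme (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- A. Maiti, Y. Xu and K. Jamieson (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Y. Nesterov and V. Spokoiny (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17.
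- A. Pacchiano, H. Jiang and M. I. Jordan (2020). Robustness guarantees for mode estimation with an application to bandits. arXiv:2003.02932.
- A. Paing and A. Jacot (2026). Convex optimization is free when accuracy is expensive. arXiv:2609.35418.
- L. Plaskota and P. Siedlecki (2023). Worst case tractability of linear problems in the presence of noise: linear information. arXiv:2303.16328.
- N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.* 52.
- P. Rusmevichientong and J. Tsitsiklis (2010). Linearly parameterized bandits. *Math. Oper. Res.* 35.
- A. Tsybakov (1990). Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.* 26.
- W. Yao and L. Li (2014). A new regression model: modal linear regression. *Scand. J. Statist.* 41.

## A Proofs of the lower bounds for linear modes

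We bound the Bayes risk, so we may take the learner to be deterministic. Let
$$G\sim N(0,I_d),\qquad\theta=\epsilon G,\qquad0<\epsilon\le\epsilon_0:=\delta_0/(20\sqrt d).$$
Extend $f_{\mu,\delta}$ to all real arguments by clipping each to $[-\delta_0,\delta_0]$. Then $\mathrm{KL}(f_{\mu,\delta}\|f_{\mu,0})\le C\min\{1,|\delta|^p\}$.

We use the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}W\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^W$. In particular,
$$\mathbb E_{\mathbb Q}e^{sW}\le e^{s^2/2}\text{ for all }s>0\quad\Longrightarrow\quad\mathbb E_{\mathbb P}W\le\sqrt{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}.\tag{2}$$

Each construction below is an idealized interaction that ignores the budgets $S$ and $\ell$. Let $\Omega$ be the event that $|G|\le20\sqrt d$ and both budgets are respected. On $\Omega$ we have $|\theta|\le\delta_0$, and no clipping occurs.

**Lemma A.1.** Suppose that the idealized interaction exceeds a budget with probability at most $1/200$, and that $\mathbb E\langle\hat a,G\rangle\le0.09\sqrt d$. Then some $(S,\ell)$-environment has $\mathbb E\,\mathcal E(n)\ge\epsilon\sqrt d/2$.

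*Proof.* If $|G|\le20\sqrt d$, let the environment follow the idealized one but omit any action that would exceed a budget. Otherwise let it be any admissible environment. The two interactions agree on $\Omega$, and $\mathbb P(\Omega^c)\le1/400+1/200<1/100$.

Simple regret is nonnegative, and $\mathbb E|G|\ge\sqrt{2d/\pi}$. By Cauchy–Schwarz, the Bayes risk is at least
$$\epsilon\,\mathbb E\big[(|G|-\langle\hat a,G\rangle)1_\Omega\big]\ge\epsilon\sqrt d\,\big(\sqrt{2/\pi}-0.09-0.2\big)\ge\epsilon\sqrt d/2.\qquad∎$$

### A.1 Switches

*The construction.* The environment maintains a subspace $V_t$, starting from $V_0=\{0\}$. Let $\Pi_t$ be the orthogonal projection onto $V_t$. The context in round $t$ is
$$f_a=f_{\langle a,\Pi_{t-1}\theta\rangle,\ \langle a,\theta-\Pi_{t-1}\theta\rangle}.$$
In the absence of clipping its modes are $\langle a,\theta\rangle e_1$, whatever $V_{t-1}$ is.

Let $\mu_t,\delta_t$ be the two subscripts at $a=a_t$, and let $Y_t$ be the reward. Let $u_t$ be the unit vector in the direction of $a_t-\Pi_{t-1}a_t$, or zero if that vector vanishes. Put
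$$\zeta_t=\langle u_t,G\rangle,\qquad q(\zeta)=\tfrac12\min\{1,|\epsilon\zeta|^p\}.$$
Then $|\delta_t|\le\epsilon|\zeta_t|$. After the round, the environment draws $I_t\sim\mathrm{Bernoulli}(q(\zeta_t))$. It sets $V_t=V_{t-1}+\mathbb Ru_t$ if $I_t=1$, and $V_t=V_{t-1}$ otherwise.

Let $\mathbb P$ be the joint law of $G$ and $(Y_t,I_t)_{t\le n}$. Unmarked expectations refer to $\mathbb P$. The sums below have finite expectation because $|\zeta_t|\le|G|$.

*A reference law.* Define $\mathbb Q$ in the same way, except that $Y_t\sim f_{\mu_t,0}$ and $I_t\sim\mathrm{Bernoulli}(q_0)$, with $q_0=\epsilon^p/2$. Let $\mathcal H_t$ be generated by $(Y_s,I_s,I_s\zeta_s)_{s\le t}$. It determines $V_t$, $\Pi_tG$, $a_{t+1}$, $u_{t+1}$ and $\mu_{t+1}$.

Under $\mathbb Q$, the pair $(Y_t,I_t)$ is independent of $G$ given $\mathcal H_{t-1}$. When $I_t=1$, at most one further orthogonal coordinate of $G$ is revealed. By induction,
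$$\text{under }\mathbb Q\text{ and given }\mathcal H_t,\quad G-\Pi_tG\text{ is standard Gaussian on }V_t^\perp.\tag{3}$$

*Two bounds on the divergence.* Write $\mathcal K=\mathrm{KL}(\mathbb P\|\mathbb Q)$. Since $q(\zeta)/q_0\le|\zeta|^p$ and $q_0\le1/2$, the divergence between the two Bernoulli laws is at most
$$q(\zeta)\log\frac{q(\zeta)}{q_0}-\log(1-q_0)\le p\,q(\zeta)|\zeta|+\epsilon^p.$$
The divergence between the two laws of $Y_t$ is at most $Cq(\zeta_t)$. The chain rule gives
$$\mathcal K\le n\epsilon^p+C_1\,\mathbb E\sum_tq(\zeta_t)(1+|\zeta_t|).\tag{4}$$

A standard normal variable $\zeta$ has $\mathbb Ee^{\zeta^2/4}=\sqrt2<e$. By (3) and successive conditioning, $\mathbb E_{\mathbb Q}\exp\sum_tI_t(\zeta_t^2/4-1)\le1$. The Donsker–Varadhan inequality gives
$$\mathbb E\sum_tq(\zeta_t)(\zeta_t^2/4-1)\le\mathcal K.\tag{5}$$

*Combining the bounds.* For all real $\zeta$,
$$\tfrac18q(\zeta)(1+\zeta^2)\le q(\zeta)\big(\zeta^2/4-1-C_1(1+|\zeta|)\big)+C\epsilon^p.$$
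Indeed, this holds without the last term once $|\zeta|$ exceeds a constant. Below that constant, $q(\zeta)\le C\epsilon^p$. Sum over $t$ and use (4) and (5). This gives the first of the following bounds, and (4) then gives the second:
$$\mathbb E\sum_tq(\zeta_t)(1+\zeta_t^2)\le Cn\epsilon^p,\qquad\mathcal K\le Cn\epsilon^p.\tag{6}$$

The expected number of switches is therefore at most $Cn\epsilon^p$. The budget $S$ is exceeded with probability at most $Cn\epsilon^p/(S+1)$.

Next, $|\Pi_nG|^2=\sum_tI_t\zeta_t^2$, so $\mathbb E|\Pi_nG|\le\sqrt{Cn\epsilon^p}$ by (6). By (3), the variable $\langle\hat a,G-\Pi_nG\rangle$ satisfies the hypothesis of (2). Hence
$$\mathbb E\langle\hat a,G\rangle\le C\sqrt{n\epsilon^p}.$$
Lemma A.1 applies with $\epsilon=\min\{\epsilon_0,(c\bar S/n)^{1/p}\}$ for small $c$. It gives the lower bound $c\min\{1,\sqrt d(\bar S/n)^{1/p}\}$.

### A.2 Corruptions

We use the standard coupling argument of robust statistics; see, for example, Chen et al. (2018). Let $\ell\ge1$ and fix the context $f_a=f_{0,\langle a,\theta\rangle}$. The environment uses a maximal coupling to turn each reward into a draw from $f_{0,0}$.

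The observed rewards, and hence the arms, are independent of $G$. Thus $\mathbb E\langle\hat a,G\rangle=0$. By Lemma 3.2, the expected number of replacements is at most
$$C\sum_t\mathbb E|\langle a_t,\theta\rangle|^{p-2}\le Cn\epsilon^{p-2}.$$
Lemma A.1 applies with $\epsilon=\min\{\epsilon_0,(c\ell/n)^{1/(p-2)}\}$. Taking the larger of this bound and that of Section A.1 proves Theorem 4.2(a). ∎

### A.3 Arms chosen in advance

Use the same fixed context with no corruption. Let $\mathbb Q$ be the law under which the rewards are independent draws from $f_{0,0}$, independent of $G$. The arms are deterministic, so
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\sum_t\mathbb E|\langle a_t,\theta\rangle|^p\le Cn\epsilon^p.$$
By (2), $\mathbb E\langle\hat a,G\rangle\le C\sqrt{n\epsilon^p}$. Lemma A.1 with $\epsilon=\min\{\epsilon_0,(cd/n)^{1/p}\}$ proves Theorem 4.2(b). ∎

## B Proofs of the upper bounds

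Throughout, $Z\sim N(0,I_d)$. Every real random variable $W$ satisfies $|\mathbb E[WZ]|\le\|W\|_2$, by Cauchy–Schwarz in each direction. For bounded measurable $\phi$, put $\phi_\nu(z)=\mathbb E\phi(z+\sqrt\nu Z)$. Then
$$\nabla\phi_\nu(z)=\nu^{-1/2}\,\mathbb E[\phi(z+\sqrt\nu Z)Z].$$

### B.1 Two lemmas

The first lemma is a Lindeberg-type replacement step whose error does not depend on $d$.

**Lemma B.1.** Let $|\phi|\le\tau$ and $0<s<\nu$. Suppose that the law of $X$ is at most $4N(0,sI_d)$ as a measure. Then
$$\big|\mathbb E\phi_{\nu-s}(z+X)-\phi_\nu(z)-\langle\mathbb EX,\nabla\phi_\nu(z)\rangle\big|\le2\tau s/\nu.$$

*Proof.* Let $F(y)=\phi(z+\sqrt\nu y)$, with Hermite decomposition $F=\sum_kF_k$. Put $\varrho=\sqrt{s/\nu}$. Mehler's formula gives
$$\phi_{\nu-s}(z+\sqrt s\,y)=\mathbb EF\big(\varrho y+\sqrt{1-\varrho^2}\,Z\big)=\sum_k\varrho^kF_k(y).$$
The terms $k=0,1$ are $\phi_\nu(z)$ and $\langle\sqrt s\,y,\nabla\phi_\nu(z)\rangle$. The remainder has Gaussian $L^2$ norm at most $\varrho^2\tau$. Its $L^2$ norm under the law of $X/\sqrt s$ is at most twice this. ∎

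Define the *clean answer* to a query by applying Algorithm 1 to the uncorrupted rewards. Couple it maximally with the actual answer. By Lemma 3.1(a), the clean answer is $\langle z,v\rangle+\xi$, where $\|\xi\|_{16}\le\tau$ given the past.

In a fixed context the uncorrupted rewards of a query are independent and identically distributed. The conditional law of $\xi$ then depends only on $(z,\tau)$. We write $\phi^\tau(z)$ for its mean, so that $|\phi^\tau|\le\tau$.

**Lemma B.2.** Let $|v|\le1$ and $1\le\nu\le2$. Given the past, the output $U$ of Probe$(z,\nu,\tau,M)$ has the following properties.

(a) Its law is at most $2N(0,M^2I_d)$, and $\mathbb E|U|^2=M^2d$.

(b) Its mean is $v+g+b$, where $|g|\le2\tau$ and
$$|b|\le(3+2\tau)^8M^{-7}+M\tau\rho\sqrt{8\bar l/d}.$$
Here $\bar l$ is the conditional expected number of replacements during the probe.

(c) In a fixed context, $g=\nabla\phi^\tau_\nu(z)$.

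*Proof.* Part (a) holds because $U=\pm MZ$.

The clean version of $R$ is $R^\circ=\langle Z,v\rangle+(\xi-\xi')/\sqrt\nu$, where $\xi,\xi'$ are the errors of the two clean answers. Put
$$g=\mathbb E[(\xi-\xi')Z]/\sqrt\nu,\qquad b=\mathbb E\big[([R]_M-R^\circ)Z\big].$$
Then $\mathbb EU=\mathbb E[[R]_MZ]=v+g+b$ and $|g|\le2\tau$. In a fixed context, $\xi'$ is independent of $Z$ and $\mathbb E[\xi\mid Z]=\phi^\tau(z+\sqrt\nu Z)$. This gives (c).

Since $\|R^\circ\|_{16}\le3+2\tau$, we have $\|[R^\circ]_M-R^\circ\|_2\le(3+2\tau)^8M^{-7}$. Both queries use a bandwidth $h\le\rho\tau/\sqrt d$. Lemma 3.1(b) therefore gives $\mathbb P(R\ne R^\circ)\le2\rho^2\tau^2\bar l/d$, and so
$$\|[R]_M-[R^\circ]_M\|_2\le M\tau\rho\sqrt{8\bar l/d}.$$
Adding the two bounds proves (b). ∎

### B.2 Proof of Theorem 5.1

We condition on the history before the run and on its initial context. Lemma B.2 attaches vectors $g$ and $b$ to every probe. Let $\mathsf g_j^2$ and $\mathsf b_j^2$ be the averages of $\mathbb E|g|^2$ and $\mathbb E|b|^2$ over the $N_j$ probes of level $j$.

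*Step 1: Clipping and corruption.* The expectations of $\bar l$ sum to at most $\ell_0(\rho)$. Hence
$$\mathsf b_j\le(3+2\tau_j)^8M_j^{-7}+M_j\tau_j\sqrt{\kappa/N_j}\le2\eta^2(0.9)^j.\tag{7}$$
For the first term we used $3+2\tau_j\le4\cdot2^j$ and $2^8(4/9)^7<0.9$. The second term equals $\eta^2(0.9)^j$.

*Step 2: The bias barely grows between levels.* We have $\mathsf g_0\le2\eta$. Now fix $1\le j\le J$, which occurs only in the deep version. Write $N=N_{j-1}$ and $\phi=\phi^{\tau_j}$.

Let $y_i$ be the value of $z_j$ after $i$ updates, and put $s_i=2-i/N$. Let $\mathcal F_i$ be the full history at the start of the iteration containing update $i$. That update uses a level-$(j-1)$ probe $U_i^-$ and a level-$j$ probe $U_i$. Call their vectors $g_i^-,b_i^-$ and $g_i,b_i$. By Lemma B.2(c),
$$g_i=\nabla\phi_{s_{i-1}}(y_{i-1}),$$
which is $\mathcal F_i$-measurable.

Apply Lemma B.2(a) to the two probes in turn. Given $\mathcal F_i$, the increment $X_i=y_i-y_{i-1}=\gamma_j(U_i^--U_i)$ has law at most $4N(0,I_d/N)$. Lemma B.1 gives
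$$\big|\mathbb E\phi_{s_i}(y_i)-\mathbb E\phi_{s_{i-1}}(y_{i-1})-\mathbb E\langle X_i,g_i\rangle\big|\le2\tau_j/N.$$
Sum over $i$ and use $|\phi|\le\tau_j$. The vector $v$ cancels between the two probes, and we obtain
$$\gamma_j\sum_{i=1}^N\mathbb E\langle g_i+b_i-g_i^--b_i^-,\ g_i\rangle\le4\tau_j.\tag{8}$$

The probes $U_i^-$ are all the probes of level $j-1$. Exactly 25 level-$j$ probes are made at each state $y_{i-1}$, and they share the vector $g_i$. Hence
$$\frac1N\sum_i\mathbb E|g_i|^2=\mathsf g_j^2,\qquad\frac1N\sum_i\mathbb E|b_i|^2\le25\,\mathsf b_j^2.$$
Also $\gamma_jN=(4/\sqrt{97})\,\eta^{-1}(20/9)^{j-1}$. Applying Cauchy–Schwarz in (8) gives
$$\mathsf g_j^2\le\mathsf g_j(\mathsf g_{j-1}+\mathsf b_{j-1}+5\mathsf b_j)+20\eta^2(0.9)^{j-1}.$$
It follows that
$$\mathsf g_j\le\mathsf g_{j-1}+\mathsf b_{j-1}+5\mathsf b_j+5\eta(0.95)^{j-1}.$$
Summing and using (7), we find for every $j\le J$ that
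$$\mathsf g_j\le2\eta+120\eta^2+100\eta\le103\eta.\tag{9}$$

*Step 3: Accuracy.* The level-$J$ probes minus their conditional means are martingale differences. In both versions $M_J\sqrt{d/N_J}\le\eta$. Therefore
$$\|\hat v-v\|_2\le\mathsf g_J+\mathsf b_J+M_J\sqrt{d/N_J}\le105\eta<1/24.$$

*Step 4: Cost.* Keep the notation of Step 2, and split $y_i$ into a martingale and a drift. Since $\sum_i\mathbb E|X_i|^2\le4d$, Doob's inequality bounds the $L^2$ norm of the martingale's maximum by $4\sqrt d$. By (7), (9) and $(20/9)^{j-1}<\sqrt d$, the drift satisfies
$$\Big\|\sum_i\big|\mathbb E[X_i\mid\mathcal F_i]\big|\Big\|_2\le\gamma_jN(\mathsf g_{j-1}+\mathsf b_{j-1}+\mathsf g_j+5\mathsf b_j)\le C\sqrt d.$$
So the largest value of $|z_j|$ during the run has second moment at most $Cd$. This is trivially true for $j=0$ as well.

A level-$j$ probe uses at most $2+C(\rho\tau_j)^{-p}(d^{p/2}+|z_j|^p+|Z|^p)$ pulls. Let $T_j$ be the total for level $j$. The function $x^{2/p}$ is subadditive and concave, and $\mathbb E|Z|^p\le Cd^{p/2}$. Hence
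$$\mathbb E\,T_j^{2/p}\le CN_j^{2/p}\Big(1+\frac d{\rho^2\tau_j^2}\Big)\le C\kappa^{2/p}\,\frac d{\rho^2}\Big(\frac{25^{2/5}}4\Big)^j.$$
Here we used $p\ge5$ and $4^j\le4d$. Since $25^{2/5}<4$, summing over $j$ completes the proof. ∎

### B.3 Proof of Theorem 5.2

If $S<d$, use the deep version and put $S'=S$. Otherwise use the flat version and put $S'=0$. In both cases $\kappa(S'+1)=\bar S$.

*Capped runs.* Stop a run of Algorithm 3, and return $w$, if it is about to exceed $C_2\kappa(\sqrt d/\rho)^p$ pulls. Call a run *good* if its output is within $\rho/6$ of $\theta$. For large $C_2$, under the hypotheses of Theorem 5.1, Markov's inequality shows that a run is good with probability at least $7/8$.

Call a run *disturbed* if it contains more than $\ell_0(\rho)$ replacements or, in the deep version, a switch. If $|\theta-w|\le\rho$, then
$$\mathbb P(\text{the run is undisturbed and not good}\mid\text{past})\le1/8.\tag{10}$$
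To see this, consider the environment that imitates the true one until the run would become disturbed or reach its cap, and afterwards neither switches nor corrupts. Theorem 5.1 applies to it, and the two capped runs agree whenever the true run is undisturbed.

*Halving the error.* Fix $H\ge0$, and put $w_0=0$ and $\rho_i=2^{-i}$. In stage $i=0,\dots,H-1$, make
$$k_i=\big\lceil4\big(S'+\ell/\ell_0(\rho_i)\big)\big\rceil+64(H-i)$$
capped runs with input $(w_i,\rho_i)$. Choose an output that is within $\rho_i/3$ of more than half of the outputs, or choose $w_i$ if there is none. Let $w_{i+1}$ be its projection onto the ball of radius $\rho_i$ about $w_i$. Return $\hat\theta=w_H$.

Suppose that $|\theta-w_i|\le\rho_i$. Fewer than $k_i/4$ runs are disturbed. By (10) and the Azuma–Hoeffding inequality, at most $k_i/4$ runs are undisturbed and not good, except with probability $e^{-k_i/32}\le e^{-2(H-i)}$. Outside this event, more than half of the runs are good. The chosen output is then within $\rho_i/3$ of a good one, so $|\theta-w_{i+1}|\le\rho_{i+1}$.

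If this conclusion first fails in stage $i$, the projections ensure that $|\hat\theta-\theta|\le3\rho_i$. Thus
$$\mathbb E|\hat\theta-\theta|^2\le4^{-H}\Big(1+9\sum_{l\ge1}4^le^{-2l}\Big)\le C4^{-H}.$$

*The budget.* The number of pulls is at most
$$\sum_{i<H}k_iC_2\kappa(2^i\sqrt d)^p\le C\big(\bar S\,(2^H\sqrt d)^p+\ell\,(2^H\sqrt d)^{p-2}\big).$$
Take the largest $H\ge1$ for which the right side is at most $n$. If there is none, take $H=0$, which uses no pulls. In either case $2^{-H}\le C\Delta_n$, so $\|\hat\theta-\theta\|_2\le C\Delta_n$. Finally, an arm maximizing $\langle a,\hat\theta\rangle$ has simple regret at most $2|\hat\theta-\theta|$. ∎
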